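\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\textsf{\upshape E}}
\newcommand{\prob}{\textsf{\upshape Pr}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Total Variation Form of the Short-Side Advantage\\[2mm] in Random Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a matching market with $n$ hospitals and $n+k$ doctors, $k\ge1$, whose preference lists are complete, independent and uniformly random. For $k=1$, the average rank is known to be asymptotic to $\log n$ for the hospitals and to $\frac{n}{\log n}$ for the doctors, even when the doctors propose. We describe the joint distribution of all the individual ranks produced by the doctor-proposing deferred-acceptance algorithm. Uniformly in $k$, it is within total variation distance $(\log n)^{O(1)}/\sqrt n$ of an explicit law built from conditionally independent geometric and truncated geometric variables. Limit laws for the averages follow. For $k=1$, the hospitals' average rank minus $\log n$ converges to a standard Gumbel variable, and the product of the two averages has Gaussian fluctuations of order $\sqrt n$ around $n$. We also prove that, for fixed $k$, the ranks are asymptotically indistinguishable from those obtained by removing one doctor and letting the hospitals propose.
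\end{abstract}

\section{Introduction}

This paper concerns the ranks that agents obtain under the deferred-acceptance algorithm. Suppose that every doctor and every hospital lists the whole opposite side in an independent, uniformly random order. With $n$ agents on each side, it pays to propose: the proposers obtain an average rank of about $\log n$, and the other side one of about $\frac{n}{\log n}$~\cite{Pit89,Wil72}. Ashlagi, Kanoria and Leshno~\cite{AKL17} discovered that one additional doctor hands the advantage to the hospitals, whichever side proposes. Cai and Thomas~\cite{CT22} gave a shorter argument for this \emph{short-side advantage}. Mauras, Pra\l{}at and Vetta~\cite{MPV25} then showed, by following the doctor-proposing algorithm itself, that the two averages are $\Theta(\log n)$ and $\Theta(\frac{n}{\log n})$ with probability tending to one. The sharpest estimates we know of are those of Pittel~\cite{Pit19}, who determined both averages up to a factor of $1+o(1)$.

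These results locate two averages. Here we find the joint law of all the ranks. With $n$ hospitals and $n+k$ doctors, for any $k\ge 1$, the $2n$ ranks produced by the doctor-proposing algorithm can be generated by a simple three-step experiment, up to a total variation error of $(\log n)^{O(1)}/\sqrt n$. Any event concerning the ranks therefore reduces to a calculation with independent random variables. In this way we obtain the limiting fluctuations of both averages, for fixed $k$ and for $k\to\infty$. We also show that the reversal caused by one doctor is complete: asymptotically, the ranks do not reveal whether $n+1$ doctors proposed to $n$ hospitals or $n$ hospitals proposed to $n$ doctors.

\bigskip

Section~\ref{sec:background} recalls the facts we need and the earlier work on random markets. Section~\ref{sec:result} states the results and outlines the argument. The proofs are in Section~\ref{sec:proof}.

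\section{Background}\label{sec:background}

\subsection{The Stable Matching Problem}

A market has hospitals $h_1,\dots,h_n$ and doctors $d_1,\dots,d_m$, where $m\ge n$. Each agent strictly orders the opposite side, and regards any partner as better than none. Rank $1$ denotes the first choice. Given a matching $\mu$, we say that an agent \emph{wants} each agent that it strictly prefers to its assignment under $\mu$. In particular, an unemployed doctor wants every hospital. A doctor and a hospital that want each other \emph{block} $\mu$, and $\mu$ is \emph{stable} if no pair blocks it.

\subsection{The Deferred-Acceptance Algorithm}

In the algorithm of Gale and Shapley~\cite{GS62}, the agents on one side propose down their lists, while each agent on the other side holds its best offer so far and rejects the rest. When the doctors propose, the output is the \emph{doctor-optimal} stable matching, which every doctor weakly prefers to every other stable matching. When the hospitals propose, the output is \emph{hospital-optimal} in the same sense. All stable matchings fill every hospital and employ the same $n$ doctors~\cite{MW70}. We use no other property of the algorithm; see~\cite{GI89} for proofs.

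\subsection{The Random Matching Model}

In the \emph{random matching model}, all the lists are independent uniform permutations. For $m=n$, Wilson~\cite{Wil72} and Knuth~\cite{Knu76} related the proposals to coupon collecting. Pittel~\cite{Pit89,Pit92} found the average ranks of both sides. He also proved the \emph{law of hyperbola}: for any fixed $\lambda<1/4$, with high probability the product of the two averages is $n(1+O(n^{-\lambda}))$ in every stable matching.

Now let $m=n+k$ with $k\ge1$, and put $\tau=\log(m/k)$. Refining~\cite{AKL17}, Pittel~\cite{Pit19} showed that, with high probability, the hospitals' average rank is asymptotic to $m\tau/n$ in every stable matching. He showed that the employed doctors' average rank is asymptotic to $n/\tau-k$, under the condition $m\le n^{3/2-\varepsilon}$ (Theorems 1.4 and 1.5 of the arXiv version). Incomplete lists are treated in~\cite{KMQ,PS25}.

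Two earlier papers are closest to ours on individual ranks. Ashlagi et al.~\cite{ABSTZ21} showed that a single proposer's rank in a balanced market is approximately geometric. Ashlagi, Braverman and Zhao~\cite{ABZ23} showed, in a more general model, that the empirical distribution of the ranks is approximately exponential in balanced and slightly unbalanced markets. Their proof sketch also explains why one side's outcomes should resemble independent samples once the other side's are given.

\section{Our Result}\label{sec:result}

When the long side proposes, the run of the algorithm is hard to track precisely. The analysis in~\cite{MPV25} takes a union bound over the possible numbers of proposals and so loses constant factors. A different approach, due to Knuth~\cite{Knu76} and Pittel~\cite{Pit89,Pit19}, fixes a matching and computes the probability that it is stable. Summing over matchings then counts each market once per stable matching, which does not give the law of the algorithm's output.

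We instead estimate the probability that a fixed matching is \emph{doctor-optimal}, given all of its ranks. Optimality amounts to the absence of an exposed rotation, in the sense of Irving and Leather~\cite{IL86}. Mauras~\cite{Mau20} used this to express the probability of optimality by inclusion--exclusion. We estimate it by counting trees.

\subsection{Statement of the Result}

Let $m=n+k$. For a matching that fills every hospital, let $r_i$ be the rank that $h_i$ gives its partner, and let $\rho_i$ be the rank that this partner gives $h_i$. We call $\omega=(\rho_1,\dots,\rho_n,r_1,\dots,r_n)$ the \emph{profile} of the matching. The average ranks obtained by the hospitals, by the employed doctors and by all the doctors are
$$
A_H=\frac1n\sum_{i=1}^n r_i,\qquad A_E=\frac1n\sum_{i=1}^n\rho_i,\qquad A_D=\frac{nA_E+kn}{m}.
$$
Thus an unemployed doctor is assigned rank $n$, the number of proposals she makes.

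Let $P_{n,k}$ be the law of the profile produced by the doctor-proposing algorithm in the random matching model. Let $Q_{n,k}$ be the law of the profile produced by the following experiment.
\begin{enumerate}
\item Let $T$ be the $(n+1)$-st smallest of $m$ independent exponential variables of mean one.
\item Draw $u_1,\dots,u_n$ independently from the density $Te^{-Tu}/(1-e^{-T})$ on $[0,1]$, and set $\rho_i=\lceil nu_i\rceil$.
\item Set $p=(A_D-1)/(n-1)$, and draw $r_1,\dots,r_n$ independently from the geometric law $\prob(r_i=j)=p(1-p)^{j-1}$, $j\ge1$.
\end{enumerate}
Write $\dtv$ for total variation distance, the largest difference between the probabilities that two laws give to the same event.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge3$ and all $k\ge1$,
$$
\dtv(P_{n,k},Q_{n,k})\le \frac{(\log n)^C}{\sqrt n}.
$$
\end{theorem}

The second theorem says that one extra doctor has the same effect as passing the right to propose to the hospitals. For $k=1$, it also describes all the ranks in the classical balanced market.

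\begin{theorem}\label{thm:reverse}
Fix $k\ge1$. Let $P'_{n,k-1}$ be the law of the profile produced by the hospital-proposing algorithm in the random matching model with $n$ hospitals and $n+k-1$ doctors. Then $\dtv(P_{n,k},P'_{n,k-1})\to0$ as $n\to\infty$.
\end{theorem}

The next two statements concern the doctor-proposing algorithm as $n\to\infty$. The case $k=1$ of the first sharpens the main theorem of~\cite{MPV25}.

\begin{corollary}\label{cor:fixed}
Fix $k\ge1$. Let $G=-\log\Gamma_k$, where $\Gamma_k$ is a sum of $k$ independent exponential variables of mean one, and let $\mathcal N$ be an independent standard normal variable. Then, in distribution,
$$
\left(A_H-\log n,\ \ \frac{\log^2 n}{n}\Big(A_D-\frac{n}{\log n}\Big),\ \ \frac{A_HA_D-n}{\sqrt n}\right)\ \longrightarrow\ (G,\,-G,\,\mathcal N).
$$
For $k=1$, the variable $G$ is standard Gumbel: $\prob(G\le x)=\exp(-e^{-x})$.
\end{corollary}

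\begin{corollary}\label{cor:large}
Let $k=k(n)\to\infty$, at any rate, and put
$$
\tau=\log\frac mk,\qquad b=\frac{m\tau}{n},\qquad V=\frac1{\tau^2}\left(\frac{n^2}{km\tau^2}-1\right).
$$
The following limits hold in distribution.
\begin{enumerate}
\item[(a)] The variable $\xi_E=(A_E-n/\tau+k)/\sqrt{nV}$ tends to a standard normal variable.
\item[(b)] If $k=o(n^2)$, then so does $\xi_H=\sqrt n\,(A_H-b)/\sqrt{m/k-b}$. If also $(m/k-b^2)/(m/k-b)\to\kappa$, then $(\xi_E,\xi_H)$ tends to a bivariate normal vector with correlation $-\sqrt\kappa$.
\item[(c)] If $n^2/(2k)\to c\in[0,\infty)$, then $n(A_H-1)$ tends to a Poisson variable of mean $c$.
\end{enumerate}
\end{corollary}

Unlike the first-order estimates of~\cite{AKL17,Pit19}, our results are about the output of the algorithm and not about every stable matching.

\subsection{Sketch of the Argument}

Write $P=P_{n,k}$ and $Q=Q_{n,k}$. Since
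\begin{equation}\label{eq:tv}
\dtv(P,Q)=\sum_\omega\big(Q(\omega)-P(\omega)\big)_+,
\end{equation}
it suffices to bound $P(\omega)$ from \emph{below}, and only for profiles that are typical under $Q$ (see Lemma~\ref{lem:typical}).

Fix a matching and condition on its profile. Let each hospital point to its favourite among the doctors who want it. A stable matching is doctor-optimal if following the pointers always leads to an unemployed doctor (see Lemma~\ref{lem:cycle}). The pointers then form a tree.

We first pretend that each doctor decides independently, for each hospital, whether she wants it. The hospitals can then be studied one at a time (see Lemmas~\ref{lem:stable} and~\ref{lem:pointer}). Next we draw the pointers from a weighted random tree, whose degrees are multinomial by Cayley's formula. Averaging over this tree gives the probability that there is no cycle, and also corrects for the pretended independence (see Lemma~\ref{lem:lower}). The resulting bound differs from $Q(\omega)$ by an explicit exponential factor, and an integration by parts shows that its exponent is negligible.

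For Theorem~\ref{thm:reverse} we let the doctors point instead, and arrive at the same lower bound (see Lemma~\ref{lem:reverse}). The corollaries are calculations under $Q$.

\section{The Proof}\label{sec:proof}

Throughout, $n$ is large. We write $\Ot(x)$ for a quantity of absolute value at most $x(\log n)^{O(1)}$. Until Theorem~\ref{thm:main} is proved, all implied constants are absolute, so they do not depend on $k$. We write $(x)_a=x(x-1)\cdots(x-a+1)$, and sums and products over unspecified $i$ or $j$ run over $[n]=\{1,\dots,n\}$. An event holds \emph{a.a.s.}\ if its probability tends to one.

\subsection{Concentration Inequalities}

We use two standard bounds; see~\cite[Chapter~2]{JLR}. If $X$ is a sum of independent Bernoulli variables, then
\begin{equation}\label{eq:chernoff}
\prob(X\ge x)\le e^{-x}\qquad\text{for } x\ge7\,\E X.
\end{equation}
If $X$ is a function of $\ell$ independent variables, and altering one of them changes $X$ by at most $c$, then
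\begin{equation}\label{eq:bd}
\prob(|X-\E X|\ge x)\le2\exp\left(-\frac{x^2}{2\ell c^2}\right).
\end{equation}

\subsection{Observation 1}

We begin with the law $Q$. Put $N=n-1$ and, given a profile, define
\begin{gather*}
y_i=\frac{\rho_i-1}{N},\qquad z_i=1-y_i,\qquad s_i=r_i-1,\\
Y=k+\sum_i y_i,\qquad Z=\sum_i z_i=m-Y,\qquad R=\sum_i s_i,\\
t=\frac nY,\qquad \alpha=\frac1n\sum_i y_i,\qquad v=\frac1n\sum_i y_iz_i .
\end{gather*}
Then $p=Y/m$, and we write $q=1-p=Z/m$. Let $L=(\log n)^{C_0}$ for a large absolute constant $C_0$. A profile is \emph{typical} if
\begin{itemize}
\item[(T1)] $t\le4\log n$, $Z\ge n/3$ and $\max_i r_i\le L$;
\item[(T2)] $|tv-(1-2\alpha)|\le L/\sqrt n$;
\item[(T3)] the sums $R$, $\sum_i s_iz_i$ and $\sum_i\binom{s_i}2$ are within $L\sqrt n$ of $tZ$, $Z^2/Y$ and $nZ^2/Y^2$, respectively.
\end{itemize}
For a typical profile, both $1/Y$ and $1/Z$ are $\Ot(1/n)$. Finally, let $M=\frac{m!}{k!\,(mn)^n}$.

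\begin{lemma}\label{lem:typical}
A profile drawn from $Q$ is typical with probability $1-O(1/n)$. Every typical profile satisfies
\begin{equation}\label{eq:Q}
Q(\omega)=M\,\frac kY\,q^R\exp\left(\frac{t^2v}{2}-t+2t\alpha+\Ot(n^{-1/2})\right).
\end{equation}
\end{lemma}

\begin{proof}
The density of $T$ is $\frac{m!}{n!(k-1)!}(1-e^{-T})^ne^{-kT}$. With $U=k+\sum_iu_i$, the joint density of $(T,u)$ is therefore
$$
\frac{m!}{n!\,(k-1)!}\,T^ne^{-TU}.
$$
So $u$ has density $\frac{m!}{(k-1)!}U^{-n-1}$, and $TU$ is distributed as a sum of $n+1$ independent exponential variables of mean one. Both $u_i$ and $y_i$ lie in $[(\rho_i-1)/n,\rho_i/n]$, so $|U-Y|\le1$.

Each estimate in this paragraph and the next fails with probability $O(1/n)$. Since $T$ is at most the maximum of $n+1$ exponential variables, $T\le3\log n$. Also $TU=n+\Ot(\sqrt n)$, and hence
\begin{equation}\label{eq:tT}
t=T+\Ot(n^{-1/2}).
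\end{equation}
Given $T$, the mean of $u_i$ is at most $1/2$. The mean of $Tu_i(1-u_i)-(1-2u_i)$ is zero, because the derivative of $u(1-u)e^{-Tu}$ integrates to zero over $[0,1]$. Now~\eqref{eq:bd} and~\eqref{eq:tT} give $Z\ge n/3$ and (T2).

Given $(T,u)$, the $s_i$ are independent, with $\E s_i=Z/Y$ and $\E\binom{s_i}2=Z^2/Y^2$. As $1/p\le1+t\le 5\log n$, they are all at most $\log^3n$, and truncating them at that level changes these means by $O(1/n)$. Applying~\eqref{eq:bd} to the truncated variables gives (T3).

Now fix a typical profile. Integrating the density of $u$ over the cell determined by $\rho$ gives
$$
Q(\omega)=M\,\frac kY\,q^R\;\E\big((U/Y)^{-n-1}\big),
$$
where the $u_i$ are now independent and uniform on their intervals. We have $(U/Y)^{-n-1}=\exp(-t(U-Y)+\Ot(1/n))$. Each $u_i-y_i$ has mean $(1/2-y_i)/n$ and absolute value at most $1/n$, so
$$
\E e^{-t(u_i-y_i)}=\exp\big(t(y_i-1/2)/n+\Ot(n^{-2})\big).
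$$
Thus $\E((U/Y)^{-n-1})=\exp(t(\alpha-1/2)+\Ot(1/n))$. Finally,
$$
\left(\frac{t^2v}2-t+2t\alpha\right)-t\left(\alpha-\frac12\right)=\frac t2\big(tv-(1-2\alpha)\big),
$$
which is $\Ot(n^{-1/2})$ by (T2).
\end{proof}

\subsection{Observation 2}

Let $\mu$ be the matching that pairs $h_i$ with $d_i$ for each $i\in[n]$. The \emph{runner-up} of an agent is its favourite among the agents who want it, if there are any. For $i,j\in[n]$, put $f(i)=j$ if the runner-up of $h_i$ is $d_j$, and put $g(j)=i$ if the runner-up of $d_j$ is $h_i$. Where this assigns no value, let the value be $0$. A map $[n]\to\{0,\dots,n\}$ is \emph{acyclic} if iterating it from any starting point leads to $0$.

The following is the easy direction of the theory of rotations~\cite{GI89,IL86}.

\begin{lemma}\label{lem:cycle}
Suppose that $\mu$ is stable. If $f$ is acyclic then $\mu$ is doctor-optimal. If $g$ is acyclic then $\mu$ is hospital-optimal.
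\end{lemma}

\begin{proof}
Suppose that the doctor-optimal matching $\mu'$ differs from $\mu$, and let $I=\{i:\mu'(h_i)\ne d_i\}$. For $i\in I$, the doctor $\mu'(h_i)$ wants $h_i$. So $h_i$ has a runner-up $d$, whom it likes at least as much as $\mu'(h_i)$. If $d$ had the same assignment in $\mu$ and $\mu'$, then $d\ne\mu'(h_i)$, and $d$ and $h_i$ would block $\mu'$. Both matchings employ the same doctors, so $d=d_j$ for some $j\in I$. Hence $f$ maps $I$ into itself and is not acyclic. Exchanging the two sides proves the second claim.
\end{proof}

Fix a typical profile $\omega$, and let $\prob_\omega$ denote probability conditional on $\mu$ having profile $\omega$. There are $m!/k!$ matchings that fill the hospitals, and each has profile $\omega$ with probability $(mn)^{-n}$. By symmetry and Lemma~\ref{lem:cycle},
\begin{equation}\label{eq:P}
P(\omega)\ge M\cdot\prob_\omega(\mu\text{ is stable and $f$ is acyclic}).
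\end{equation}

Under $\prob_\omega$, each employed doctor $d_j$ wants a uniformly random set of $Ny_j$ hospitals other than $h_j$. Each $h_i$ orders the doctors other than $d_i$ uniformly at random and inserts $d_i$ in position $r_i$. These choices are independent. Define the \emph{independent market}, with law $\prob_*$, in the same way, except that $d_j$ wants each hospital other than $h_j$ independently with probability $y_j$. We set $y_j=1$ for the unemployed doctors, $j>n$.

As $k\ge1$, every hospital has a runner-up. The \emph{record} of $h_i$ is its ordering of the doctors other than $d_i$, up to and including its runner-up. We say that $h_i$ \emph{passes} every doctor in its record except the last. Let $S_i$ be the event that $h_i$ passes at least $s_i$ doctors. Then $\mu$ is stable exactly when all the $S_i$ hold.

Let $\sigma$ be a collection of $n$ records with $\prob_*(\sigma)>0$. Let $a_j$ be the number of hospitals with runner-up $d_j$, and $c_j$ the number that pass $d_j$. The records specify $a_j$ hospitals that $d_j$ wants and $c_j$ that she does not want. Therefore
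\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{\prob_\omega(\sigma)}{\prob_*(\sigma)}=\prod_j\frac{(Ny_j)_{a_j}\,(Nz_j)_{c_j}}{(N)_{a_j+c_j}\;y_j^{a_j}z_j^{c_j}} .
\end{equation}
Expand the falling factorials. Use $1-x\le e^{-x}$ in the denominator, and $(1-x)_+\ge e^{-x}(1-x^2)_+$ for $x\ge 0$ in the numerator. Since $\sum_{l=0}^{a-1}l^2\le(a)_2+(a)_3$, we obtain the following.

\begin{lemma}\label{lem:Lambda}
We have $\Lambda\ge e^{\Xi}(1-\Delta)_+$, where, reading $0/0$ as $0$,
\begin{align*}
\Xi&=\frac1{2N}\sum_j\left((a_j+c_j)_2-\frac{(a_j)_2}{y_j}-\frac{(c_j)_2}{z_j}\right),\\
\Delta&=\frac1{N^2}\sum_j\left(\frac{(a_j)_2+(a_j)_3}{y_j^2}+\frac{(c_j)_2+(c_j)_3}{z_j^2}\right).
\end{align*}
\end{lemma}

\subsection{Observation 3}

In the independent market the records are independent, so we may look at one hospital $h_i$ at a time. Let $j_1,\dots,j_{s_i}$ be distinct elements of $[n]\setminus\{i\}$. The probability that $h_i$ lists these doctors first, in this order, and that none of them wants it is $z_{j_1}\cdots z_{j_{s_i}}/(m-1)_{s_i}$.

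Accordingly, take $s_i$ independent samples from $[n]$, each equal to $j$ with probability $z_j/Z$. Let $\cD_i$ be the event that they are distinct and avoid $i$. Then
\begin{equation}\label{eq:Si}
\prob_*(S_i)=\frac{Z^{s_i}}{(m-1)_{s_i}}\,\prob(\cD_i).
\end{equation}
Moreover, given $S_i$, the first $s_i$ doctors on the list are distributed as these samples given $\cD_i$. By the union bound, $\cD_i$ fails with probability at most
$$
K_i:=\frac{s_iz_i}{Z}+\binom{s_i}2\frac{\sum_jz_j^2}{Z^2}=\Ot(1/n).
$$
We have $Z=n(1-\alpha)$ and $\sum_jz_j^2=n(1-\alpha-v)$. Thus (T3) gives
\begin{equation}\label{eq:K}
K:=\sum_iK_i=t(1-\alpha)+t^2(1-\alpha-v)+\Ot(n^{-1/2}).
\end{equation}
Since $tZ+nZ^2/Y^2=mt^2(1-\alpha)$, it also gives
\begin{equation}\label{eq:prefactor}
\prod_i\frac{Z^{s_i}}{(m-1)_{s_i}}\ge q^R\exp\left(\frac1m\sum_i\binom{s_i+1}2\right)=q^R\exp\left(t^2(1-\alpha)+\Ot(n^{-1/2})\right).
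\end{equation}
As $\prod_i(1-K_i)=\exp(-K+\Ot(1/n))$, equations~\eqref{eq:Si}--\eqref{eq:prefactor} yield the next lemma.

\begin{lemma}\label{lem:stable}
For a typical profile, $\prod_i\prob_*(S_i)\ge q^R\exp\big(t^2v-t(1-\alpha)-\Ot(n^{-1/2})\big)$. \qed
\end{lemma}

We also need the law of the runner-up. Let $\pi_0=k/Y$ and $\pi_j=y_j/Y$ for $j\in[n]$. These weights sum to one. If $\pi_j=0$ then $d_j$ is never a runner-up.

\begin{lemma}\label{lem:pointer}
For a typical profile, let $i\in[n]$, let $j\in\{0,\dots,n\}\setminus\{i\}$ with $\pi_j>0$, and let $l\in[n]\setminus\{i,j\}$. Then
\begin{align}
\prob_*(f(i)=j\mid S_i)&=\pi_j(1+\varepsilon_{ij}),\qquad\text{where }\varepsilon_{ij}=\Ot(1/n),\label{eq:pointer}\\
\prob_*(h_i\text{ passes }d_l\mid S_i,\ f(i)=j)&=z_l\left(\frac{s_i}Z+\frac1Y\right)\big(1+\Ot(1/n)\big).\label{eq:pass}
\end{align}
\end{lemma}

\begin{proof}
Condition on $S_i$ and on the set $B$ of indices of the first $s_i$ doctors. Order the remaining doctors, other than $d_i$, by independent uniform labels in $[0,1]$. A given remaining doctor $d_j$, employed or not, is the runner-up with probability
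$$
y_j\int_0^1\prod_{j'}(1-xy_{j'})\,dx .
$$
The probability that, in addition, a given remaining doctor $d_l$ is passed equals
$$
y_jz_l\int_0^1x\prod_{j'}(1-xy_{j'})\,dx .
$$
In each case $j'$ runs over the other remaining doctors, whose values $y_{j'}$ have sum $Y'=Y-\Ot(1)$. The product lies between $(1-x)^{Y'}$ and $e^{-xY'}$. So the two integrals equal $1/Y$ and $1/Y^2$, respectively, up to factors $1+\Ot(1/n)$. For the event $f(i)=0$, we sum over the $k$ unemployed doctors, none of whom is among the first $s_i$.

By the description of $B$ through independent samples,
$$
\prob_*(l\in B,\ j\notin B\mid S_i)=\frac{s_iz_l}{Z}\big(1+\Ot(1/n)\big),
$$
and $B$ avoids any two given indices with probability $1-\Ot(1/n)$. Averaging over $B$ proves~\eqref{eq:pointer}. Adding the cases $l\in B$ and $l\notin B$ shows that, given $S_i$, the probability that $f(i)=j$ and $d_l$ is passed is $\pi_jz_l(s_i/Z+1/Y)(1+\Ot(1/n))$. Dividing by~\eqref{eq:pointer} proves~\eqref{eq:pass}.
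\end{proof}

\subsection{Observation 4}

An acyclic map $f$ is a tree on $\{0,\dots,n\}$ with its edges directed towards $0$. Cayley's formula states that the sum of $\prod_{j=0}^nx_j^{\deg(j)-1}$ over all such trees is $(x_0+\dots+x_n)^{n-1}$. Consequently,
\begin{equation}\label{eq:cayley}
\sum_{f\text{ acyclic}}\ \prod_i\pi_{f(i)}=\pi_0 .
\end{equation}
Define a law $\nu$ on collections of records as follows. First choose an acyclic $f$ with probability $\pi_0^{-1}\prod_i\pi_{f(i)}$. Then, independently for each $i$, draw the record of $h_i$ from $\prob_*$ conditioned on $S_i$ and on the value $f(i)$.

We need two facts about this tree. First, by Cayley's formula, $a_j=\deg(j)-1$ has law $\mathrm{Bin}(n-1,\pi_j)$ for $j\in[n]$. Second,
\begin{equation}\label{eq:marginal}
\nu(f(i)=j)=\pi_j\quad\text{for }j\in[n]\setminus\{i\},\qquad\nu(f(i)=0)=\pi_0+\pi_i .
\end{equation}
For the first identity, contract the edge from $i$ to $j$ into a vertex of weight $\pi_i+\pi_j$ and apply~\eqref{eq:cayley}. The second follows by subtraction.

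\begin{lemma}\label{lem:lower}
For a typical profile,
$$
\prob_\omega(\mu\text{ is stable and $f$ is acyclic})\ge\frac kY\,q^R\exp\left(\frac{t^2v}2-t+2t\alpha-\Ot(n^{-1/2})\right).
$$
\end{lemma}

\begin{proof}
Every $\sigma$ in the support of $\nu$ makes $\mu$ stable and $f$ acyclic. By~\eqref{eq:pointer}, it satisfies
$$
\frac{\prob_*(\sigma)}{\nu(\sigma)}=\pi_0\prod_i\prob_*(S_i)\,(1+\varepsilon_{if(i)}).
$$
Put $X=\Xi+\sum_i\log(1+\varepsilon_{if(i)})$. By Lemma~\ref{lem:Lambda}, the probability in the statement is at least
\begin{equation}\label{eq:change}
\frac kY\,\prod_i\prob_*(S_i)\cdot\E\big(e^X(1-\Delta)_+\big).
\end{equation}
Here and in the rest of this proof, expectations are taken under $\nu$.

We first compute $\E X$. The probabilities in~\eqref{eq:pointer} sum to one, so the terms $\pi_j\varepsilon_{ij}$, over $j\in\{0,\dots,n\}\setminus\{i\}$ with $\pi_j>0$, sum to $\pi_i$. By~\eqref{eq:marginal}, $\E\varepsilon_{if(i)}=\pi_i+\pi_i\varepsilon_{i0}=\pi_i+\Ot(n^{-2})$. Hence
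\begin{equation}\label{eq:eps}
\E\sum_i\log(1+\varepsilon_{if(i)})=\sum_i\pi_i+\Ot(1/n)=t\alpha+\Ot(1/n).
\end{equation}
Given $f$, the variable $c_j$ is a sum of independent indicators, one for each $i\ne j$ with $f(i)\ne j$, whose means are given by~\eqref{eq:pass}. The numbers $s_i/Z+1/Y$ are $\Ot(1/n)$, and by (T3) their sum is $2t+\Ot(n^{-1/2})$. Thus, for $\gamma\in\{1,2,3\}$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\E\big((c_j)_\gamma\mid f\big)&=z_j^\gamma\left((2t)^\gamma+\Ot(n^{-1/2}+a_j/n)\right),\\
\E\big((a_j)_\gamma\big)&=(ty_j)^\gamma\big(1+O(1/n)\big).
\end{aligned}
\end{equation}
Using $(a+c)_2=(a)_2+2ac+(c)_2$, we get
$$
\E\,\Xi=\frac{t^2}{2N}\sum_j\big((y_j+2z_j)^2-y_j-4z_j\big)+\Ot(n^{-1/2}).
$$
The summand equals $-y_jz_j$. Together with~\eqref{eq:eps}, this gives
\begin{equation}\label{eq:EX}
\E X=t\alpha-\frac{t^2v}2+\Ot(n^{-1/2}).
\end{equation}

It remains to handle the factor $(1-\Delta)_+$, which may vanish. By~\eqref{eq:moments}, $\E\Delta=\Ot(1/n)$. So the event $\mathcal B=\{\Delta>n^{-1/2}\}$ has probability $\Ot(n^{-1/2})$. We always have $X\le n^2$, since $a_j+c_j\le N$. By~\eqref{eq:chernoff}, with probability $1-O(n^{-3})$ every $a_j$ and $c_j$ is at most $\log^2n$, and then $X\le\Ot(1)$. It follows that $\E\big((1+X-\E X)\one_{\mathcal B}\big)\le\Ot(n^{-1/2})$. The inequality $e^x\ge1+x$ now gives
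\begin{align*}
\E\big(e^X(1-\Delta)_+\big)&\ge(1-n^{-1/2})\,e^{\E X}\,\E\big((1+X-\E X)(1-\one_{\mathcal B})\big)\\
&\ge e^{\E X}\big(1-\Ot(n^{-1/2})\big).
\end{align*}
Substitute this, \eqref{eq:EX} and Lemma~\ref{lem:stable} into~\eqref{eq:change}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:Q}, \eqref{eq:P} and Lemma~\ref{lem:lower}, every typical profile satisfies $P(\omega)\ge(1-\Ot(n^{-1/2}))\,Q(\omega)$. The other profiles have total $Q$-probability $O(1/n)$. The theorem follows from~\eqref{eq:tv} for large $n$, and for all $n\ge3$ on increasing $C$.
\end{proof}

\subsection{Observation 5}

We turn to Theorem~\ref{thm:reverse}, so $k$ is now fixed. Since $e^{-T}$ is the $k$-th smallest of $m$ independent uniform variables on $[0,1]$,
\begin{equation}\label{eq:gamma}
ne^{-T}\longrightarrow\Gamma_k\qquad\text{in distribution.}
\end{equation}
We need three further properties of the profile.

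\begin{lemma}\label{lem:extra}
For fixed $k$, a profile drawn from $Q$ a.a.s.\ satisfies
\begin{equation}\label{eq:extra}
t\ge\frac{\log n}2,\qquad\min_jz_j\ge\frac1{\log^2n},\qquad\theta:=\frac1R\sum_js_j\left(1-\frac{z_j}Z\right)^R\ge(1-o(1))\,te^{-t}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:tT} and~\eqref{eq:gamma}. Given $T=(1+o(1))\log n$, the expected number of $j$ with $u_j>1-2/\log^2n$ is $O(ne^{-T}/\log n)$. By~\eqref{eq:gamma}, this proves the second claim.

By (T3) and~\eqref{eq:tT}, a.a.s.\ $(1-z_j/Z)^R=(1+o(1))e^{-t}e^{Tu_j}$ uniformly in $j$. Fix $\eta\in(0,1)$ and let $w_j=e^{Tu_j}\one\{u_j\le1-\eta\}$. Given $T=(1+o(1))\log n$, the $w_j$ are independent, are at most $n^{1-\eta+o(1)}$, and have mean $(1-\eta+o(1))T$. By Chebyshev's inequality, a.a.s.\ $\sum_jw_j=(1-\eta+o(1))nT$. Given such $(T,u)$, the sum $\sum_js_jw_j$ has mean $(Z/Y)\sum_jw_j$ and variance at most $p^{-2}\sum_jw_j^2\le n^{2-\eta+o(1)}$. So a.a.s.\ it equals $(1-\eta+o(1))Rt$. As $\eta$ is arbitrary, the third claim follows.
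\end{proof}

\begin{lemma}\label{lem:reverse}
Fix $k$. Uniformly over typical profiles satisfying~\eqref{eq:extra}, we have $P'_{n,k-1}(\omega)\ge(1-o(1))\,Q(\omega)$.
\end{lemma}

\begin{proof}
All symbols keep the values they have for $m=n+k$, although the market now has $m-1$ doctors. Give each hospital $h_i$ exactly $s_i$ \emph{tickets}. Independently, each ticket receives an \emph{address}, equal to $j$ with probability $z_j/Z$, and a uniform label in $[0,1]$. Let $c_j$ be the number of tickets addressed to $j$, and let $J=\{j:c_j>0\}$. For $j\in J$, the ticket of smallest label addressed to $j$ is called \emph{leading}, and $g(j)$ is the index of its owner. Put $g(j)=0$ for $j\notin J$.

Let $\cA$ be the event that $g$ is acyclic. Let $\cD$ be the event that, for every $i$, the tickets of $h_i$ have distinct addresses, all different from $i$. On $\cD$, define $\Lambda$ by the product in~\eqref{eq:Lambda} with every $a_j=0$.

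The tickets of $h_i$ represent the $s_i$ doctors it wants. Conditional on the profile of $\mu$, each possible sequence of these doctors has probability $1/(m-2)_{s_i}$. Given the sequences, $\mu$ can be stable only if they contain no unemployed doctor. In that case it is stable with probability
$$
\prod_j\frac{(Nz_j)_{c_j}}{(N)_{c_j}}=\Lambda\prod_jz_j^{c_j}.
$$
Given stability, the doctors' runner-ups are independent and uniform among the hospitals that want them. So Lemma~\ref{lem:cycle} gives
\begin{equation}\label{eq:Pprime}
P'_{n,k-1}(\omega)\ge\frac{(m-1)!}{(k-1)!\,((m-1)n)^n}\ \prod_i\frac{Z^{s_i}}{(m-2)_{s_i}}\cdot\E\big(\Lambda\one_{\cA\cap\cD}\big).
\end{equation}
We estimate the expectation in three steps.

\medskip
\emph{Step 1: the event $\cA$.} Note that $R>n$ by (T1), (T3) and~\eqref{eq:extra}. Given $J$, the leading tickets form a uniformly random injection of $J$ into the $R$ tickets. We claim that, whenever $|J|<R$, such an injection gives an acyclic map with probability $S/R$, where $S=\sum_{j\notin J}s_j$.

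This is clear for empty $J$. Otherwise take $j\in J$ and reveal its ticket. If $j$ owns that ticket, there is a cycle. If not, delete the ticket and merge $j$ into its owner. The value of $S$ becomes $S+s_j-1$ if the owner is outside $J$, and is unchanged otherwise. By induction on $|J|$, the probability is
$$
\frac SR\cdot\frac{S+s_j-1}{R-1}+\frac{R-S-s_j}{R}\cdot\frac S{R-1}=\frac SR .
$$
Averaging over $J$ gives $\prob(\cA)=\theta$. The same description gives $\sum_j\prob(g(j)=j)=\sum_j\prob(j\in J)s_j/R=1-\theta$.

\medskip
\emph{Step 2: the event $\cD$.} A \emph{defect} is either a pair of tickets with the same owner and address, or a non-leading ticket of some $h_i$ addressed to $i$. By Step~1 and the definition of $K$, the expected number of defects is $K-1+\theta$. On $\cA$, the event $\cD$ holds exactly when there is no defect.

Let $\mathcal F$ be the information consisting of the leading tickets, their addresses and their labels. It determines $\cA$. Let $\lambda_j$ be the leading label at $j$, with $\lambda_j=1$ for $j\notin J$. Put $\psi_j=z_j(1-\lambda_j)$ and $\Psi=\sum_j\psi_j$. Given $\mathcal F$, the other tickets are independent, and each has address $j$ with probability $\psi_j/\Psi$. If $h_i$ has $s_i'$ non-leading tickets, then the conditional mean number of its defects is
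$$
\delta_i=\frac{s_i'}{\Psi}\Big(\psi_i+\sum_{j:\,g(j)=i}\psi_j\Big)+\binom{s_i'}2\frac{\sum_j\psi_j^2}{\Psi^2}.
$$
When $\Psi\ge n/10$, every $\delta_i$ is $\Ot(1/n)$. If $\cA$ also holds, then
\begin{equation}\label{eq:D}
\prob(\cD\mid\mathcal F)\ge\prod_i(1-\delta_i)=\exp\Big(-\sum_i\delta_i-o(1)\Big).
\end{equation}

We have $z_j\prob(j\notin J)\le z_je^{-z_jR/Z}\le Z/R=o(1)$. Hence $\E\Psi\ge\frac12\sum_jz_j\prob(j\in J)\ge n/7$. Altering one ticket affects $\lambda_j$ and $g(j)$ for at most two addresses $j$, and affects at most four of the $s_i'$. So it changes $\Psi$ by at most $2$.

Let $\delta$ be the sum $\sum_i\delta_i$ with $\Psi$ replaced by $\max\{\Psi,n/10\}$. The three sums
$$
\sum_is_i'\Big(\psi_i+\sum_{j:\,g(j)=i}\psi_j\Big),\qquad\sum_i\binom{s_i'}2,\qquad\sum_j\psi_j^2
$$
are $\Ot(n)$, and each changes by $\Ot(1)$ when one ticket is altered. Thus $\delta$ changes by $\Ot(1/n)$. Also $\E\delta\le K-1+\theta$, and there are $R=\Ot(n)$ tickets. By~\eqref{eq:bd}, except with probability at most $\exp(-n^{1/3})$,
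$$
\Psi\ge n/10\qquad\text{and}\qquad\sum_i\delta_i\le K-1+\theta+n^{-1/4}.
$$
The exceptional probability is $o(\theta)$, by (T1) and~\eqref{eq:extra}. Since $xe^{-x}$ is increasing on $[0,1]$ and $te^{-t}=o(1)$, we conclude from~\eqref{eq:extra} and~\eqref{eq:D} that
\begin{equation}\label{eq:AD}
\prob(\cA\cap\cD)\ge(1-o(1))\,\theta e^{1-K-\theta}\ge(1-o(1))\,te^{1-t-K}.
\end{equation}
By~\eqref{eq:K}, this is at least $\exp(-O(\log^2n))$.

\medskip
\emph{Step 3: the weight $\Lambda$.} With every $a_j=0$, the exponent in Lemma~\ref{lem:Lambda} is
$$
\Xi=-\frac1{2N}\sum_j\frac{y_j\,(c_j)_2}{z_j}.
$$
Here $c_j$ has law $\mathrm{Bin}(R,z_j/Z)$. By~\eqref{eq:chernoff}, $\max_jc_j\le\log^4n$ except with probability at most $ne^{-\log^4n}$. On that event $\Delta=\Ot(1/n)$, by the bound on $\min_jz_j$.

Truncate each $c_j$ at $\lceil\log^4n\rceil$ in the formula for $\Xi$. The result changes by $\Ot(1/n)$ when one ticket is altered, and its mean is at least $-(R/Z)^2nv/(2N)=-t^2v/2+o(1)$. By~\eqref{eq:bd}, we have $\Lambda\ge\exp(-t^2v/2-o(1))$ on $\cD$, outside an event of probability at most $2ne^{-\log^4n}$. That probability is negligible compared with~\eqref{eq:AD}. Therefore
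\begin{equation}\label{eq:ELambda}
\E\big(\Lambda\one_{\cA\cap\cD}\big)\ge(1-o(1))\,t\exp\left(1-t-K-\frac{t^2v}2\right).
\end{equation}

\medskip
To finish, observe that $(m-1)(m-2)_{s_i}=m\,(m-1)_{s_i}(1-r_i/m)$. By (T3),
$$
\prod_i(1-r_i/m)^{-1}\ge e^{(n+R)/m}=e^{t+o(1)}.
$$
Substituting this and~\eqref{eq:ELambda} into~\eqref{eq:Pprime}, and then using~\eqref{eq:K} and~\eqref{eq:prefactor}, we obtain
$$
P'_{n,k-1}(\omega)\ge(1-o(1))\,M\,\frac{kt}m\,q^R\exp\left(\frac{t^2v}2-t+t\alpha+1\right).
$$
Now $kt/m=(1-o(1))k/Y$ and $1\ge t\alpha$. A comparison with~\eqref{eq:Q} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Lemmas~\ref{lem:typical}, \ref{lem:extra} and~\ref{lem:reverse}, with the identity~\eqref{eq:tv}, show that $\dtv(P'_{n,k-1},Q)\to0$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Observation 6}

By Theorem~\ref{thm:main}, it suffices to prove the corollaries under $Q$. In this subsection, $o(1)$ denotes a quantity that tends to zero in probability.

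Given $(T,u)$, each $r_i$ has mean $1/p$, variance $q/p^2$ and third absolute central moment $O(q/p^3)$. Write
\begin{equation}\label{eq:AH}
A_H=\frac1p+\frac1p\sqrt{\frac qn}\;\zeta .
\end{equation}
By the Berry--Esseen theorem, the conditional distribution function of $\zeta$ is within $O((nq)^{-1/2})$ of the standard normal one. So, if $nq\to\infty$ in probability, then $\zeta$ is asymptotically standard normal and asymptotically independent of $(T,u)$.

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
By~\eqref{eq:gamma}, $T-\log n$ converges in distribution to $G$. By~\eqref{eq:tT}, $1/p=tm/n=T+o(1)$, and so $q=1-o(1)$. Hence $A_H=T+o(1)$ and $A_D=np+q=n/(T+o(1))$. These give the first two coordinates. For the third, \eqref{eq:AH} gives $A_HA_D-n=\sqrt{nq}\,\zeta+qA_H$, and $A_H/\sqrt n=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
We may write $T=\sum_{j=k}^mE_j/j$, with independent exponential variables $E_j$ of mean one. Its mean is $\tau+O(1/k)$ and its variance is $n/(km)+O(1/k^2)$. As $m/(kn)=1/k+1/n\to0$, Lyapunov's theorem shows that $\zeta_1=(T-\tau)\sqrt{km/n}$ is asymptotically standard normal. In particular, $T=\tau+o(1)$.

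Given $T=x$, the mean and variance of $u_i$ are
$$
\varphi(x)=\frac1x-\frac1{e^x-1}\qquad\text{and}\qquad\chi(x)=-\varphi'(x)=\frac1{x^2}-\frac{e^x}{(e^x-1)^2}.
$$
Thus $n\varphi(\tau)=n/\tau-k$ and $\chi(\tau)=1/\tau^2-km/n^2$. The third central moment of $u_i$ is $-\chi'$, and its third absolute central moment is at most $\chi$. So $|\chi'|\le\chi$, and $\chi$ varies by a factor $1+o(1)$ between $\tau$ and $T$.

The density of $u_i$ is at most $1+x$, so $\chi(x)\ge1/(12(1+x)^2)$. Since $\tau\le\log(n+1)$, we have $n\chi(\tau)\to\infty$. Applying the Berry--Esseen theorem conditionally on $T$, we get
$$
\sum_iu_i-n\varphi(\tau)=-(1+o(1))\,n\chi(\tau)\sqrt{\frac n{km}}\;\zeta_1+(1+o(1))\sqrt{n\chi(\tau)}\;\zeta_2,
$$
where $\zeta_1$ and $\zeta_2$ are asymptotically independent standard normal variables. The squares of the two deterministic coefficients add up to
$$
n\chi(\tau)\left(1+\frac{n^2\chi(\tau)}{km}\right)=nV,
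$$
which tends to infinity. Both $A_E$ and $Y-k$ are within $1$ of $\sum_iu_i$. This proves (a), and shows that $Y=n/\tau+\sqrt{nV}(\xi_E+o(1))$.

Since $\tau\ge n/m$, we have $\tau^2V/n\le m/(kn)\to0$. Hence $Y=(1+o(1))n/\tau$. As $b^2\tau^2V=m/k-b^2$, it follows that
$$
\frac1p=\frac mY=b-\sqrt{\frac{m/k-b^2}{n}}\;(\xi_E+o(1)).
$$
Next, $V=O(1+n/k)=o(n)$ and $m-n/\tau=n(1-\varphi(\tau))\ge n/2$. Therefore
$$
q=(1+o(1))\,\frac nm\,(1-\varphi(\tau))=(1+o(1))(1-1/b).
$$
If $k=o(n^2)$, then $nq\to\infty$, and~\eqref{eq:AH} becomes
$$
\sqrt n\,(A_H-b)=-\sqrt{m/k-b^2}\;(\xi_E+o(1))+\sqrt{b^2-b}\;(\zeta+o(1)).
$$
This proves (b).

Finally, if $n^2/(2k)\to c$, then $\varphi(\tau)\to1/2$ and $nq=c+o(1)$. Given $(T,u)$, the variable $n(A_H-1)=R$ has generating function $\big(\frac{1-q}{1-qx}\big)^n$. This tends to $e^{c(x-1)}$ for $x\in[0,1]$, which proves (c).
\end{proof}

\begin{thebibliography}{99}

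\bibitem{ABSTZ21} I.~Ashlagi, M.~Braverman, A.~Saberi, C.~Thomas and G.~Zhao. Tiered random matching markets: Rank is proportional to popularity. In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2021.

\bibitem{ABZ23} I.~Ashlagi, M.~Braverman and G.~Zhao. Welfare distribution in two-sided random matching markets. arXiv:2302.08599, 2023.

\bibitem{AKL17} I.~Ashlagi, Y.~Kanoria and J.~Leshno. Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy}, 125(1):69--98, 2017.

\bibitem{CT22} L.~Cai and C.~Thomas. The short-side advantage in random matching markets. In \emph{Symposium on Simplicity in Algorithms (SOSA)}, 2022.

\bibitem{GS62} D.~Gale and L.~Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{GI89} D.~Gusfield and R.~Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.

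\bibitem{IL86} R.~Irving and P.~Leather. The complexity of counting stable marriages. \emph{SIAM Journal on Computing}, 15(3):655--667, 1986.

\bibitem{JLR} S.~Janson, T.~\L{}uczak and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem{KMQ} Y.~Kanoria, S.~Min and P.~Qian. The competition for partners in matching markets. arXiv:2006.14653.

\bibitem{Knu76} D.~Knuth. \emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}. Presses de l'Universit\'e de Montr\'eal, 1976.

\bibitem{Mau20} S.~Mauras. Two-sided random matching markets: Ex-ante equivalence of the deferred acceptance procedures. arXiv:2005.08584, 2020.

\bibitem{MPV25} S.~Mauras, P.~Pra\l{}at and A.~Vetta. A direct proof of the short-side advantage in random matching markets. \emph{Games and Economic Behavior}, pages 53--61, 2025. doi:10.1016/j.geb.2025.08.013.

\bibitem{MW70} D.~McVitie and L.~Wilson. Stable marriage assignment for unequal sets. \emph{BIT}, 10:295--309, 1970.

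\bibitem{Pit89} B.~Pittel. The average number of stable matchings. \emph{SIAM Journal on Discrete Mathematics}, 2(4):530--549, 1989.

\bibitem{Pit92} B.~Pittel. On likely solutions of a stable marriage problem. \emph{Annals of Applied Probability}, 2(2):358--401, 1992.

\bibitem{Pit19} B.~Pittel. On likely solutions of the stable matching problem with unequal numbers of men and women. \emph{Mathematics of Operations Research}, 44(1):122--146, 2019. arXiv:1701.08900.

\bibitem{PS25} A.~Potukuchi and S.~Singh. Unbalanced random matching markets with partial preferences. In \emph{International Colloquium on Automata, Languages, and Programming (ICALP)}, 2025.

\bibitem{Wil72} L.~Wilson. An analysis of the stable marriage assignment algorithm. \emph{BIT}, 12(4):569--575, 1972.

\end{thebibliography}

\end{document}
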